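\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1} }
\newcommand{\prooftheo}[1]{\noindent\textsc{Proof of Theorem} \ref{#1} }

\begin{document}

\centerline{\Large Extremes of Infinitely Many Aggregated Dirichlet Risks}
\vskip 0.4cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.4cm

{\bf Abstract:} If the radial component of a Dirichlet random vector is in the Weibull max-domain of attraction, then so is a weighted sum of the $p$th powers of its components. We ask what happens for infinitely many risks with summable parameters $\alpha_k$ and the same kind of radius, when $0<p<1$ and the weights are positive, non-increasing and keep the sum bounded. The sum is then never in the Weibull domain. It is in the Gumbel domain for all such weights if and only if $\alpha_k^{1/k}\to1$. For eventually non-increasing parameters, it is in the Gumbel domain for some such weights if and only if $(\sum_{i>k}\alpha_i)^{1/k}\to 1$. In particular, for geometric parameters none of these weights gives an extreme value limit. We also obtain the exact tail asymptotics when $\log\alpha_k=o(\sqrt k)$.

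\section{Introduction and Main Result}

Let $\alpha_1,\alpha_2,\ldots$ be positive constants with $\oa:=\sum_{i}\alpha_i<\infty$, and write $A_k=\sum_{i>k}\alpha_i$. Take independent random variables (rvs) $Y_i$ with the $Gamma(\alpha_i,1)$ distributions, and an independent radial component $R>0$ with distribution function (df) $F$. The corresponding sequence of Dirichlet risks is
\begin{equation}\label{stoc}
X_i=RU_i,\qquad U_i=\frac{Y_i}{G},\qquad G=\sum_{i=1}^\infty Y_i .
\end{equation}
Here $(U_i)$ is a Dirichlet process on the positive integers \cite{Ferg}, and it is independent of the $Gamma(\oa,1)$ rv $G$. For $p\in(0,1)$ we study the aggregated risk
$$
S_p=\sum_{i=1}^\infty\lambda_iX_i^p=R^pZ,\qquad Z=\sum_{i=1}^\infty\lambda_iU_i^p .
$$
By H\"older's inequality and its equality case, the $k$th partial sum of $Z$ has upper endpoint $(\sum_{i\le k}\lambda_i^{1/(1-p)})^{1-p}$. We therefore call the weights \emph{admissible} if
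\begin{equation}\label{adm}
\lambda_1\ge\lambda_2\ge\cdots>0,\qquad \sum_{i=1}^\infty\theta_i=1,\qquad\text{where }\theta_i:=\lambda_i^{1/(1-p)} .
\end{equation}
The second requirement says that $Z$ is bounded and normalises its upper endpoint to $1$. Our assumption on the radius is that $F$ has upper endpoint $1$ and that $\overline F=1-F$ satisfies, for some $\gamma\ge0$,
\begin{equation}\label{weib}
\lim_{u\downarrow0}\frac{\overline F(1-xu)}{\overline F(1-u)}=x^\gamma,\qquad x>0 .
\end{equation}
This covers the Weibull max-domain of attraction (MDA), which is the case $\gamma>0$, and also the constant radius $R=1$.

For $d<\infty$ risks the tail of $S_p$ was determined by Hashorva \cite{H}. His results show that $S_p$ inherits the MDA of $R$. For $p<1$ the tail of $Z$ at distance $u$ from its endpoint is of order $u^{(d-1)/2}$, so under \eqref{weib} the aggregated risk has Weibull index $\gamma+(d-1)/2$. This index does not involve the parameters $\alpha_i$, and it tends to infinity with $d$. Which MDA, if any, contains $S_p$ when $d=\infty$?

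The finite-dimensional formula suggests the Gumbel MDA, whatever the parameters. In fact the answer depends on them, with a threshold at exponential decay. To state it, put
\begin{equation}\label{Lam}
\phi(y)=1-\frac{y^p-py}{1-p},\qquad
\Lambda(t)=\sum_{i=1}^\infty\log\Bigl(\frac{\theta_i^{\alpha_i}}{\Gamma(\alpha_i)}\int_0^\infty y^{\alpha_i-1}e^{-t\theta_i\phi(y)}\,dy\Bigr),\quad t>0 .
\end{equation}
We shall see that the series converges, and that for small $\ve>0$ the equation $\Lambda'(t)=-\ve$ has a unique solution $t=t(\ve)$.

\begin{theo}\label{main}
Let $p\in(0,1)$, let $(X_i)$ be given by \eqref{stoc} and suppose that \eqref{weib} holds. For any admissible weights, $S_p$ is either in the Gumbel MDA or in no MDA. Moreover:\\
a) $S_p$ is in the Gumbel MDA for all admissible weights if and only if
\begin{equation}\label{condA}
\lim_{k\to\infty}\alpha_k^{1/k}=1 .
\end{equation}
b) Suppose that $(\alpha_k)$ is eventually non-increasing. Then $S_p$ is in the Gumbel MDA for some admissible weights if and only if
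\begin{equation}\label{condB}
\lim_{k\to\infty}A_k^{1/k}=1 .
\end{equation}
c) Suppose that \eqref{condA} holds. The relation
\begin{equation}\label{exact}
\pk{S_p>(1-\ve)^{1-p}}\sim\frac{\Gamma(\gamma+1)\Gamma(\oa)}{2\pi}\sqrt{\frac{p}{t\Lambda''(t)}}\;\overline F\Bigl(1-\frac{1-p}{pt}\Bigr)e^{t\ve+\Lambda(t)},\qquad\ve\downarrow0,
\end{equation}
with $t=t(\ve)$, holds for all admissible weights if and only if $\log\alpha_k=o(\sqrt k)$.
\end{theo}

{\bf Remarks}: a) Let $\alpha_k=\exp(-k^a)$. If $0<a<1/2$, then $S_p$ is in the Gumbel MDA and \eqref{exact} holds. If $1/2\le a<1$, then $S_p$ is still in the Gumbel MDA, but \eqref{exact} fails for some weights. If $a\ge1$, then $S_p$ is in no MDA, however the admissible weights are chosen. The last conclusion also holds for parameters proportional to Poisson or negative binomial probabilities.\\
b) Conditions \eqref{condA} and \eqref{condB} differ even for monotone parameters. Spread the mass $2^{-r}$ evenly over the $r$th of consecutive blocks, with lengths $n_r\ge\exp(n_1+\cdots+n_{r-1})$. Then \eqref{condB} holds and \eqref{condA} fails, so the answer depends on the weights.\\
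c) For $d<\infty$, Theorem 2.3 in \cite{H} states that $S_p$ can be in the Gumbel MDA only if $R$ is. By statement a), this converse does not extend to $d=\infty$.

\medskip
Section 2 compares the theorem with earlier work and explains the thresholds. The proofs are in Section 3, and a lemma on random scaling is given in the Appendix.

\section{Discussions and Extensions}

The closest results concern weighted series of independent and identically distributed non-negative rvs whose df is regularly varying at $0$. Under conditions on the moments and the weights, Davis and Resnick \cite{DR91} showed that passing from a finite to an infinite series changes the extreme value type at the finite endpoint from Weibull to Gumbel. Lifshits \cite{Lif} obtained a saddle-point formula for the lower tail with arbitrary summable weights. For unbounded light tails see Rootz\'en \cite{Roo} and Balkema, Kl\"uppelberg and Resnick \cite{BKR}. We use exponential tilting as in \cite{DR91,Lif}, and \eqref{exact} is the analogue of their formulas.

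Those formulas rest on the asymptotic normality of the tilted series. Our problem also reduces to a series of independent terms, but their shapes degenerate as $\alpha_k\to0$. Statement c) identifies the point at which the normal approximation breaks down. Statement a) shows that Gumbel attraction survives beyond that point, and statement b) shows that it can be lost for all weights at once.

\subsection{Origin of the Thresholds}
The following picture is informal and is not used in the proofs. The maximum of $Z$ is attained at $U_i=\theta_i$. Given that $Z$ is near this maximum, a large number $k$ of the $U_i$ are close to $\theta_i$ and the others are negligible. On the scale of the mean excess of $Z$, the former contribute approximately a $Gamma(k/2,1)$ rv. Bringing one more coordinate close to its optimum costs a factor of about $\alpha_k$ in probability, and so it occurs when it moves the sum by about $\log(1/\alpha_k)$.

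The normal approximation requires this jump to be small compared with the standard deviation of the Gamma rv, which is of order $\sqrt k$. Gumbel attraction only requires it to be small compared with the mean, which is of order $k$. A larger jump makes two parts of the tail with different hazard rates cross, as at a first order phase transition.

\subsection{Other Powers and Unbounded Radii}
Nothing similar occurs for $p\ge1$. Let $1=\lambda_1=\cdots=\lambda_m>\lambda_{m+1}\ge\cdots\ge0$ with $m$ finite, and argue as in \cite{H}. For $p=1$, the rv $1-Z$ is the product of the Beta rv $\sum_{i>m}U_i$ and an independent rv with values in $[1-\lambda_{m+1},1]$. Hence $\pk{Z>1-u}\sim Cu^{A_m}$ for some $C>0$. For $p>1$ we have $Z\le\max_iU_i^{p-1}$. Thus, for small $u$, the event $Z>1-u$ forces $U_i=1-O(u)$ for exactly one $i$, necessarily with $i\le m$, and then $Z=U_i^p+O(u^p)$. Hence $\pk{Z>1-u}\sim Cu^{\oa-\max_{i\le m}\alpha_i}$. In both cases \eqref{weib} and \eqref{prod} below place $S_p$ in the Weibull MDA.

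The assumption on the radius also matters. If $R$ is unbounded and in the Gumbel MDA with a regularly varying scaling function, then $S_p$ is in the Gumbel MDA for all parameters and all admissible weights, by Theorem 1.1 in \cite{DFH}.

\subsection{Small Balls for the Dirichlet Process}
The R\'enyi divergence of order $p$ of $(U_i)$ from the probability vector $(\theta_i)$ is $-(1-p)^{-1}\log Z$. For $R=1$ and $\log\alpha_k=o(\sqrt k)$, formula \eqref{exact} therefore gives the exact asymptotics of the Dirichlet prior mass of a small R\'enyi neighbourhood of any positive non-increasing probability vector. For $p=1/2$ we have $2(1-Z)=\sum_i(\sqrt{U_i}-\sqrt{\theta_i})^2$. Consider the smallest such squared Hellinger distance among $n$ independent draws from the prior. It has a non-degenerate limit law under affine normalisation if the base measure satisfies \eqref{condA}, and it has none if the base measure is geometric or Poisson.

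\section{Proofs}

The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The function $\phi$ is convex and grows linearly at infinity, with
$$\phi(0)=1,\qquad\phi(1)=\phi'(1)=0,\qquad\phi''(y)=py^{p-2}.$$
Put $\xi_i=Y_i/\theta_i$ and $D_i=\theta_i\phi(\xi_i)$. Since $Z\le1$,
\begin{equation}\label{D}
D:=\sum_{i=1}^\infty D_i=1-\frac{G^pZ-pG}{1-p}\ge\phi(G).
\end{equation}
We work with the $\sigma$-finite measure $d\LL=e^Gd\mathbb P$, the infinite-dimensional Lebesgue measure of \cite{TVY}, and set
$$V(\ve)=\LL\{D\le\ve\}.$$
Under $\LL$, the law of $(G,(U_i))$ is the product of $g^{\oa-1}dg/\Gamma(\oa)$ and the original law of $(U_i)$. Also, for any finite set $J$, the law of $(\xi_i)$ is the product of the measures
$$\mu_i(dy)=y^{\alpha_i-1}dy,\qquad i\in J,$$
and a measure for the remaining coordinates.

For $t>0$, every partial sum of $\sum_i(Y_i-tD_i)$ is at most $(1-tp/(1-p))_+G+tG^p/(1-p)$, whose exponential is $\mathbb P$-integrable. By dominated convergence, the series in \eqref{Lam} converges and $e^{\Lambda(t)}=\int e^{-tD}d\LL$. Under the probability measure $d\mathbb P_t=e^{-tD-\Lambda(t)}d\LL$ the $\xi_i$ are independent, with laws proportional to $e^{-t\theta_i\phi(y)}\mu_i(dy)$. The mean $-\Lambda'(t)$ of $D$ decreases strictly and continuously to the lower endpoint $0$ of $D$. Thus $t(\ve)$ is well defined and tends to infinity as $\ve\downarrow0$.

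We need five lemmas. The first replaces $S_p$ by the series $D$.

\begin{lem}\label{red}
Under \eqref{adm} and \eqref{weib}, $S_p$ is in the Gumbel MDA if and only if, for some positive function $\tau=\tau(\ve)$,
\begin{equation}\label{G}
V(\ve+h/\tau)\sim e^hV(\ve),\qquad\ve\downarrow0,\quad h\in\mathbb R .
\end{equation}
In that case
\begin{equation}\label{transfer}
\pk{S_p>(1-\ve)^{1-p}}\sim\Gamma(\gamma+1)\Gamma(\oa)\sqrt{\frac{p\tau}{2\pi}}\;\overline F\Bigl(1-\frac{1-p}{p\tau}\Bigr)V(\ve).
\end{equation}
\end{lem}

\prooflem{red} Let $b(g)=g^p/(1-p+pg)$ and $u=(1-\ve)^{1-p}$. Substituting $G=(1-\ve)g$ in \eqref{D} gives
$$V(\ve)=(1-\ve)^{\oa}\int_0^\infty\pk{b(g)Z\ge u}\frac{g^{\oa-1}}{\Gamma(\oa)}\,dg .$$
The function $b$ is unimodal, with maximum $b(1)=1$ and $b''(1)=-p(1-p)$. For small $\ve$ only $g<2$ contributes. Let $G_0$ be independent of $Z$, with density $g^{\oa-1}/(c_0\Gamma(\oa))$ on $(0,2)$, where $c_0$ is the normalising constant. Then
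$$V(\ve)\sim c_0\pk{b(G_0)Z>u},\qquad c_0\pk{b(G_0)>1-v}\sim\frac{2}{\Gamma(\oa)}\sqrt{\frac{2v}{p(1-p)}},\quad v\downarrow0 .$$
Since $du/d\ve\to-(1-p)$, relation \eqref{G} says that $b(G_0)Z$ is in the Gumbel MDA with scaling function $w(u)=\tau/(1-p)$. By Lemma \ref{scal} this is equivalent to the same property of $Z$, and then
$$V(\ve)\sim\frac1{\Gamma(\oa)}\sqrt{\frac{2\pi}{p\tau}}\,\pk{Z>u}.$$
A second application of Lemma \ref{scal}, with the factor $R^p$, proves both claims. \QED

\begin{lem}\label{one}
Let $0<\alpha\le\oa$ and $s>0$, and let $\xi$ have density proportional to $y^{\alpha-1}e^{-s\phi(y)}$. Let $\chi$ be the indicator of $\{\xi>s^{-1/p}\}$ if $s\ge2$, and $\chi=0$ if $s<2$. Put $q=\E\chi$. Then, with constants depending only on $p$ and $\oa$,
\begin{gather}
s\phi(\xi)=s(1-\chi)+\zeta,\qquad\E|\zeta|^r\le C(q+\alpha),\quad r=1,2,3,\label{two}\\
\pk{s\phi(\xi)\in dx}\ge cq\,2e^{-2x}dx,\qquad x>0,\label{minor}\\
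\frac{q}{1-q}\asymp\alpha e^ss^{\alpha/p-1/2},\qquad s\ge2 .\label{odds}
\end{gather}
\end{lem}

\prooflem{one} Let $s<2$. In terms of $x=s\xi$ we have $\zeta=(px-s^{1-p}x^p)/(1-p)$, and $x$ has density proportional to $x^{\alpha-1}e^{-\zeta}$. The normalising integral is at least $c/\alpha$, while $|\zeta|\le C(x+x^p)$ and $\zeta\ge cx-C$. This gives \eqref{two}, and \eqref{minor} is trivial.

Let $s\ge2$. On $(0,s^{-1/p}]$ we have $0\le s-s\phi(y)\le Csy^p\le C$. The integral of $y^{\alpha-1}e^{-s\phi(y)}$ over this interval is therefore of order $e^{-s}s^{-\alpha/p}/\alpha$, and $\E\{|\zeta|^r\mid\chi=0\}\le C\alpha$. The integral over $(s^{-1/p},\infty)$ is of order $s^{-1/2}$, even after inserting the factor $(1+s\phi(y))^3$. Indeed, $(s^{-1/p},1/2)$ contributes $O(e^{-cs}\log s)$, and Laplace's method applies on $[1/2,\infty)$. This proves \eqref{two} and \eqref{odds}, and shows that the normalising integral is of order $1/(q\sqrt s)$.

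For $y\ge1$ and $x=s\phi(y)$ we have $\phi'(y)^2\le2p\phi(y)$ and $y\le C(1+x)$. Hence the density of $s\phi(\xi)$ at $x$ is at least
$$\frac{cq\sqrt s\,e^{-x}}{ys\phi'(y)}\ge\frac{cqe^{-x}}{(1+x)\sqrt x},$$
which implies \eqref{minor}. \QED

We apply this under $\mathbb P_t$, with $t=t(\ve)$. Write $s_i=t\theta_i$, $T_i=tD_i$ and $T=tD$, and let $q_i$ be the value of $q$ for $(\alpha_i,s_i)$. The rv $T$ has mean $t\ve$ and variance $\sigma^2=t^2\Lambda''(t)$. Let $f(x)=\E_t\{e^{T-x};T\le x\}$, which is the density of the sum of $T$ and an independent unit exponential rv. Then
\begin{equation}\label{tilt}
V(\ve+h/t)=e^{\Lambda(t)+t\ve+h}f(t\ve+h).
\end{equation}
Put $L_k=\max(1,\max_{i\le k}\log(1/\alpha_i))$ and, for large $t$,
$$n=\max\{k:s_k\ge4L_k\},\qquad B=\max(2,s_{n+1}),\qquad\nu=\sum_iq_i .$$
For $i\le n$ we have $e^{-s_i/2}\le\alpha_i^2$, so \eqref{odds} gives
\begin{equation}\label{head}
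(1-q_i)s_i^3\le C\alpha_i^{-1}e^{-s_i/2}\le C\alpha_i .
\end{equation}
Consequently, as $t\to\infty$,
\begin{equation}\label{nB}
n\to\infty,\qquad\nu\ge n-C,\qquad B\le4L_{n+1}.
\end{equation}
The next proof uses two classical devices. A common smooth component is extracted from the summands, as in \cite{McD}. An exponentially small error is then compared with a subexponential lower bound, as in the ratio limit theorem of \cite{CE}.

\begin{lem}\label{smooth}
If $B=o(\nu)$ as $t\to\infty$, then \eqref{G} holds with $\tau=t(\ve)$. If $B=o(\sqrt\nu)$, then also $\sqrt{2\pi}\,\sigma f(t\ve)\to1$.
\end{lem}

\prooflem{smooth} By \eqref{minor}, $\sigma^2\ge c\nu$. By \eqref{two}, it follows that $\sum_iq_i(1-q_i)s_i^2\le C\sigma^2$, and that
$$\E_t|T_i-\E_tT_i|^r\le C\bigl(q_i(1-q_i)s_i^r+q_i+\alpha_i\bigr),\qquad r=2,3.$$
Using \eqref{head} for $i\le n$ and $s_i\le B$ for $i>n$, we find that $\sigma^2\le C\nu B^2$ and that the third absolute central moments sum to at most $CB\sigma^2$. With $\Phi$ the standard normal df, the Berry--Esseen inequality yields
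\begin{equation}\label{BE}
\sup_x\bigl|\mathbb P_t\{T-t\ve\le x\}-\Phi(x/\sigma)\bigr|\le CB/\sigma .
\end{equation}

By \eqref{minor}, each $T_i$ can be generated by choosing, with probability $cq_i$, an exponential rv with rate $2$. Chernoff's bound shows that fewer than $m=\lfloor c\nu/2\rfloor$ such choices are made with probability at most $e^{-c\nu/8}$. Since the unit exponential density is bounded by $1$, we obtain
\begin{equation}\label{dec}
f=\rho*g_m+f_0,\qquad0\le f_0\le e^{-c\nu/8},
\end{equation}
where $\rho$ is a sub-probability measure and $g_m$ is the $Gamma(m,2)$ density. The logarithmic derivative $(m-1)/x-2$ of $g_m$ is small when $x/m$ is near $1/2$, and elsewhere $g_m$ is exponentially small in $m$. Hence, for all $\eta,H>0$, there is $c_1>0$ such that for large $t$
\begin{equation}\label{flat}
|f(x+h)-f(x)|\le\eta f(x)+e^{-c_1\nu},\qquad x\in\mathbb R,\ |h|\le H .
\end{equation}

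Suppose that $B=o(\nu)$. For a large constant $C_1$ we have
$$\mathbb P_t\{|T-t\ve|\le C_1B\}\ge c\min(1,B/\sigma).$$
This follows from \eqref{BE} if $C_1B\le2\sigma$, and from Chebyshev's inequality otherwise. Hence $f(x_0)\ge c/(B+\sigma)\ge c\nu^{-2}$ at some point $x_0=t\ve+O(B)$. We move from $x_0$ to $t\ve$ in $O(B)$ steps of length at most $1$, using \eqref{flat} with $\eta=1/2$. This gives
$$f(t\ve)\ge c\,2^{-CB}\nu^{-2}-2e^{-c_1\nu}=e^{-o(\nu)} .$$
Now \eqref{flat} with arbitrary $\eta$ shows that $f(t\ve+h)\sim f(t\ve)$, and \eqref{G} follows from \eqref{tilt}.

Suppose that $B=o(\sqrt\nu)$. By \eqref{dec} and Chebyshev's inequality for $g_m$, the $\rho$-measure of an interval of length $\sqrt m$ is at most $4/3$ times the integral of $f$ over some interval of length $3\sqrt m$. By \eqref{BE} it is at most $C\sqrt m/\sigma$. Further, $\|g_m'\|_1\le C/\sqrt m$ and $\|g_m''\|_1\le C/m$. Dividing the line into intervals of length $\sqrt m$, we obtain
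$$|(\rho*g_m)'|\le\frac{C\sqrt m}{\sigma}\Bigl(\frac{\|g_m'\|_1}{\sqrt m}+\|g_m''\|_1\Bigr)\le\frac{C}{\sigma\sqrt m}.$$
Choose $\omega$ with $B=o(\omega)$ and $\omega=o(\sqrt\nu)$. On $[t\ve,t\ve+\omega]$ the function $f$ varies by $o(1/\sigma)$, and by \eqref{BE} its average is $(1+o(1))/(\sqrt{2\pi}\sigma)$. This proves the second claim. \QED

The counterexamples for statements a) and c) use rapidly decreasing weights.

\begin{lem}\label{lac}
Fix $k\ge2$ and $s>0$, and put $a_k=(k-1)/2+A_k$. Let the admissible weights vary so that $\theta_k/\theta_{k-1}\to0$ and $\sum_{i>k}\theta_i/\theta_k\to0$, and take $t=s/\theta_k$. Then, under $\mathbb P_t$, the rv $T-T_k$ converges in distribution, and with its first two moments, to a $Gamma(a_k,1)$ rv.
\end{lem}

\prooflem{lac} For $i<k$ we have $s_i\to\infty$, and by Laplace's method $T_i$ converges with its moments to a $Gamma(1/2,1)$ rv. For $i>k$ put $x_i=ps_i\xi_i/(1-p)$, so that $T_i=s_i+x_i-c_ps_i^{1-p}x_i^p$ for a constant $c_p>0$. The joint law of these $x_i$ has density proportional to $\exp(c_p\sum_{i>k}s_i^{1-p}x_i^p)$ with respect to the law of independent $Gamma(\alpha_i,1)$ rvs. Since
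$$\sum_{i>k}s_i^{1-p}x_i^p\le\Bigl(\sum_{i>k}s_i\Bigr)^{1-p}\Bigl(\sum_{i>k}x_i\Bigr)^p,\qquad\sum_{i>k}s_i\to0,$$
dominated convergence shows that $\sum_{i>k}T_i$ tends with its moments to a $Gamma(A_k,1)$ rv. \QED

The law of $T_k$ depends only on $\alpha_k$ and $s$. Moreover, for any numbers $\delta_k>0$ there is a single admissible sequence with
\begin{equation}\label{sparse}
\theta_k\le\delta_k\theta_{k-1},\qquad\sum_{i>k}\theta_i\le\delta_k\theta_k,\qquad k\ge2 .
\end{equation}
Indeed, take $\theta_{k+1}/\theta_k=\frac12\min(1,\delta_k,\delta_{k+1})$ and normalise. Thus Lemma \ref{lac} can be applied for all $k$ simultaneously, each with a prescribed $s$ and a prescribed accuracy.

The last lemma describes the coordinates given $D\le\ve$, assuming \eqref{G}. By the von Mises representation (see \cite{Res} and Proposition 1.1 in \cite{DR88}) we may then take $\tau$ continuous, with $\tau\to\infty$ and $\tau(\ve+h/\tau)\sim\tau(\ve)$. Also, for every $N$ and all small $\ve$,
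\begin{equation}\label{potter}
V(\ve-h/\tau)\le C_N(1+h)^{-N}V(\ve),\qquad h\ge0 .
\end{equation}
Let $\Q_\ve$ be the normalised restriction of $\LL$ to $\{D\le\ve\}$, with expectation $\E_\ve$. By \eqref{potter}, each moment of $\Delta:=\tau(\ve-D)$ stays bounded as $\ve\downarrow0$. Put $\psi=1-\phi$, with positive and negative parts $\psi_\pm$, so that $D=1-\sum_i\theta_i\psi(\xi_i)$.

Call the index $i$ \emph{active} if $\phi(\xi_i)\le1/2$. The set $\{\phi\le1/2\}$ is a compact interval in $(0,\infty)$, on which all the $\mu_i$ are uniformly comparable with Lebesgue measure. Let $I$ be the set of active indices and $K=|I|$. Since $\pk{i\in I}\le C\alpha_i$, the set $I$ is almost surely finite. Write $[k]=\{1,\ldots,k\}$ and
$$J_k=I\cap[k],\qquad x_k=\ve-\sum_{i\notin J_k}D_i,\qquad\Sigma^-=\sum_i\theta_i\psi_-(\xi_i).$$

\begin{lem}\label{cond}
Suppose that \eqref{G} holds. Then the following statements hold for small $\ve$.\\
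i) $\E_\ve\{\tau\Sigma^-\}\le C$.\\
ii) For every $i$ and every $k\le\infty$,
\begin{align}
\Q_\ve\{i\in I\}&\le C\alpha_iV(\ve+\theta_i)/V(\ve),\label{act}\\
\E_\ve\{\psi_+(\xi_i);\,i\notin I,\,K\le k\}&\le C\,\Q_\ve\{i\in I,\ K\le k+1,\ \Delta\ge\tau\theta_i/4\}.\label{semi}
\end{align}
iii) For $0<\kappa\le1/2$ and every $k$, with $C$ independent of $\kappa$ and $k$,
$$\Q_\ve\{[k]\subset I,\ \theta_l\le\kappa x_k\text{ for some active }l>k\}\le CA_ke^{C\kappa k}.$$
iv) For all $M,\eta>0$, as $\ve\downarrow0$ and $k\to\infty$ in any manner,
$$\Q_\ve\Bigl\{x_k\le M\theta_k,\ \Bigl|\frac{2\tau x_k}{|J_k|}-1\Bigr|>\eta\Bigr\}\to0 .$$
\end{lem}

\prooflem{cond} $i)$ Write $V(\ve)=\int V_i(\ve-\theta_i\phi(y))\mu_i(dy)$, where the non-decreasing function $V_i$ accounts for the other coordinates. Let $y_0>1$ solve $\phi(y_0)=1$, and let $y>y_0$. By convexity, $\phi\le\phi(y)-\psi_-(y)/2$ on $(0,(y+y_0)/2)$. Therefore
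$$V(\ve-\theta_i\psi_-(y)/2)\ge V_i(\ve-\theta_i\phi(y))\,(y/2)^{\alpha_i}/\alpha_i .$$
Put $v=\tau\theta_i\psi_-(y)$. By \eqref{potter}, the $\Q_\ve$-density of $\xi_i$ at $y$ is at most $C\alpha_iy^{-1}(1+v)^{-2}$. Convexity also gives $dy/y\le dv/v$. Hence $\E_\ve\{\tau\theta_i\psi_-(\xi_i)\}\le C\alpha_i$, and we sum over $i$.

$ii)$ We fix all coordinates but $\xi_i$ and use Fubini's theorem. Replacing an active value by any point of $(0,1)$ raises $D$ by at most $\theta_i$. Since $\mu_i((0,1))=1/\alpha_i$, this gives \eqref{act}. Replacing an inactive value by any point of $\{\phi\le1/4\}$ lowers $D$ by at least $\theta_i/4$ and raises $K$ by one. Since $\mu_i\{\phi\le1/4\}\ge c$ and $\int\psi_+d\mu_i\le C$, this gives \eqref{semi}.

$iii)$ For a finite set $J$ define
$$W_J(x)=\Bigl(\bigotimes_{i\in J}\mu_i\Bigr)\Bigl\{y:\ \max_{i\in J}\phi(y_i)\le\tfrac12,\ \sum_{i\in J}\theta_i\phi(y_i)\le x\Bigr\}.$$
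The map $y\mapsto1+(1-\kappa)(y-1)$ multiplies $\phi$ by at most $1-\kappa$, and on $\{\phi\le1/2\}$ it changes $\mu_i$ by a factor $e^{O(\kappa)}$. Thus $W_J(x)\le e^{C\kappa|J|}W_J((1-\kappa)x)$.

Given $(\xi_i)_{i>k}$, the event $\{[k]\subset I,D\le\ve\}$ has weight $W_{[k]}(x_k)$. Suppose that $l>k$ is active and $\theta_l\le\kappa x_k$. Replacing $\xi_l$ by any point of $(0,1)$ lowers $x_k$ by at most $\kappa x_k$, so it multiplies the weight by at least $e^{-C\kappa k}$. As in $ii)$, the event for this $l$ has probability at most $C\alpha_le^{C\kappa k}$. We sum over $l>k$.

$iv)$ We first show that, for $|J|$ large enough depending on $M$,
\begin{equation}\label{power}
W_J(x)\asymp c_Jx^{|J|/2},\qquad0<x\le2M\min_{i\in J}\theta_i ,
\end{equation}
where $c_J$ does not depend on $x$ and the implied constants do not depend on $J$. On $\{\phi\le1/2\}$ write $\phi(y)=z^2$, with $z$ a smooth increasing function of $y$. The densities $r_i(z)$ of the images of the $\mu_i$ are uniformly bounded below and uniformly bounded in $C^2$. Hence $r_i(z)+r_i(-z)=2r_i(0)e^{O(z^2)}$. The ellipsoid $\sum_{i\in J}\theta_iz_i^2\le x$ is symmetric in each coordinate, its volume is proportional to $x^{|J|/2}$, and $\sum z_i^2\le2M$ on it. Finally, a uniform point $v$ of the unit ball satisfies $\sum_i\E v_i^4=O(1/|J|)$. So the restriction $\max z_i^2\le1/2$ removes only a fraction $O(M^2/|J|)$ of the ellipsoid. This proves \eqref{power}.

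Conditioning on $J=J_k$ and $(\xi_i)_{i\notin J}$ gives, for real $h$,
$$\frac{V(\ve+h/\tau)}{V(\ve)}\ge\E_\ve\Bigl\{\frac{W_J(x_k+h/\tau)}{W_J(x_k)}\Bigr\}.$$
Every $i$ with $\theta_i\ge2\ve$ is active, so $|J|\to\infty$ uniformly. We may assume $\eta<1$. Fix $h>0$. On the event where $x_k\le M\theta_k$ and $2\tau x_k/|J|<1-\eta$, monotonicity and \eqref{power} bound the ratio on the right from below by
$$c\Bigl(1+\frac{2h}{(1-\eta)|J|}\Bigr)^{|J|/2}\to ce^{h/(1-\eta)},$$
with $c$ independent of $h$. By \eqref{G}, the upper limit of the probability of this event is at most $Ce^{h-h/(1-\eta)}$. Using $-h$ in the same way gives the bound $Ce^{-h+h/(1+\eta)}$ for the event where $x_k\le M\theta_k$ and $2\tau x_k/|J|>1+\eta$. Letting $h\to\infty$ completes the proof. \QED

\prooftheo{main} We have $1-Z=(1-p)\sum_i\theta_i\phi(U_i/\theta_i)$. For fixed $k$, the event $Z>1-u$ therefore forces $|U_i-\theta_i|=O(\sqrt u)$ for $i\le k$. The density of $(U_1,\ldots,U_k)$ is bounded near $(\theta_1,\ldots,\theta_k)$, so
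$$\pk{S_p>1-u}\le\pk{Z>1-u}=O(u^{k/2})$$
for every $k$. This excludes the Weibull MDA, and boundedness excludes the Fr\'echet MDA. By Lemma \ref{red}, statements a) and b) are statements about \eqref{G}.

\medskip
$a)$ Under \eqref{condA} we have $L_k=o(k)$. Then $B=o(\nu)$ by \eqref{nB}, and Lemma \ref{smooth} gives \eqref{G}.

Conversely, suppose that $\alpha_k\le e^{-\delta k}$ along a subsequence, with $\delta>0$. Put
$$H_k(x)=\int_0^\infty(x-\phi(y))_+^{a_k}\,\mu_k(dy).$$
For $t=1/\theta_k$ we have $V(\theta_kx)=e^{\Lambda(t)}\E_t\{e^T;T\le x\}$. In the limit of Lemma \ref{lac} with $s=1$, this expectation converges locally uniformly to a positive multiple of $H_k(x)$. We can therefore choose weights as in \eqref{sparse}, and constants $d_k>0$, such that
\begin{equation}\label{VH}
V(\theta_kx)\sim d_kH_k(x),\qquad k\to\infty,\quad\text{uniformly for }1/4\le x\le k .
\end{equation}

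Split $H_k=H_k^{(1)}+H_k^{(2)}$ according to $\phi(y)>1/2$ and $\phi(y)\le1/2$. Then $H_k^{(1)}(1/2)=0<H_k^{(2)}(1/2)$. Define $z^*>1$ by $z^*/(z^*-1)=e^\delta$. Since $\phi\le1$ on $(0,1)$, along the subsequence
$$\frac{H_k^{(2)}(z^*)}{H_k(z^*)}\le\frac{C(z^*)^{a_k}}{(z^*-1)^{a_k}/\alpha_k}\le Ce^{\delta a_k-\delta k}\to0 .$$
Hence $H_k^{(1)}(z_k)=H_k^{(2)}(z_k)$ for some $z_k\in(1/2,z^*)$. The integrand decreases in $\phi(y)$, so $\{\phi\le1/4\}$ contributes at least a fixed fraction of $H_k^{(2)}(z_k)$. Retaining only $\{\phi>1/2\}$, respectively $\{\phi\le1/4\}$, we obtain for fixed $h>0$ and large $k$
\begin{align*}
H_k\bigl(z_k+h(z_k-\tfrac12)/a_k\bigr)&\ge\tfrac12(1+h/a_k)^{a_k}H_k(z_k),\\
H_k\bigl(z_k-h(z_k-\tfrac14)/a_k\bigr)&\ge c\,(1-h/a_k)^{a_k}H_k(z_k).
\end{align*}
Suppose that \eqref{G} holds, and put $\beta_k=\tau(\theta_kz_k)\theta_k/a_k$. Since $h$ may be arbitrarily large, these inequalities and \eqref{VH} imply
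$$\liminf\beta_k(z_k-\tfrac12)\ge1\ge\limsup\beta_k(z_k-\tfrac14).$$
This is impossible, because $z_k\le z^*$.

\medskip
$b)$ Suppose first that \eqref{condB} holds. Put $b_i=A_i/(2i^2)$, so that $\log b_i=o(i)$. The sequence $A_k-\sum_{i>k}b_i$, $k\ge0$, is positive and tends to zero. It therefore attains a new minimum at infinitely many indices $N_1<N_2<\cdots$. For each such index $N$,
\begin{equation}\label{block}
\sum_{k<i\le N}\alpha_i\ge b_{k+1},\qquad0\le k<N .
\end{equation}
Take any admissible weights which are constant on each block $(N_{r-1},N_r]$, where $N_0=0$. By Lemma \ref{smooth} it suffices to show that $B=o(\nu)$. Since $\nu\to\infty$, we need only consider sequences of $t$ along which $B=s_{n+1}\to\infty$.

Let $N$ be the end of the block containing $n+1$. By monotonicity and \eqref{block}, for large $t$ we have $B\le4L_N\le4\log(1/b_N)=o(N)$. For $i\le N$ we have $s_i\ge B$, so $q_i\ge c\min(1,\alpha_ie^{B/2})$ by \eqref{odds}. Fix $H>0$ and put $k=\lfloor HB\rfloor$, which is eventually less than $N$. If $\alpha_ke^{B/2}\ge1$, then monotonicity gives $\nu\ge ck$. Otherwise monotonicity and \eqref{block} give $\nu\ge ce^{B/2}b_{k+1}\ge k$ for large $t$. As $H$ is arbitrary, $B=o(\nu)$.

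Now suppose that \eqref{condB} fails and that \eqref{G} holds for some admissible weights. We derive a contradiction in four steps, by finding a level $\ve$ at which the events $\{K>j\}$ and $\{K\le j\}$ force different values of $\tau$.

\emph{Step 1: choice of $j$ and $\ve$.} There is $\delta>0$ with $\liminf e^{\delta k}A_k=0$. Let $j\to\infty$ through the indices at which $e^{\delta j}A_j$ attains a new minimum. If $i=j-r+1\le j$ lies in the range where the parameters are non-increasing, then
$$r\alpha_i\ge A_{j-r}-A_j\ge(e^{\delta r}-1)A_j .$$
Summing over $r$, and allowing for finitely many initial terms, we obtain
\begin{equation}\label{goodj}
A_j\le\oa e^{-\delta j},\qquad A_j\sum_{i\le j}\alpha_i^{-1}\le C .
\end{equation}
Define
$$\ve_j=\inf\bigl\{\ve>0:\ \Q_\ve\{K>j\}\le\tfrac12\ \text{ or }\ \tau(\ve)\theta_j\le\sqrt j\bigr\}.$$
For fixed $j$ neither inequality holds near $\ve=0$, and for fixed $\ve$ the second holds for large $j$. Hence $\ve_j>0$ and $\ve_j\to0$. From now on $\ve=\ve_j$ and $\tau=\tau(\ve_j)$. Since $D$ has no atoms and $\tau(\cdot)$ is continuous,
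\begin{equation}\label{level}
\Q_\ve\{K>j\}\ge\tfrac12,\qquad\tau\theta_j\ge\sqrt j,\qquad\text{with equality in at least one of the two.}
\end{equation}

\emph{Step 2: filling the first $j$ places.} Put $\ve'=\ve+1/\tau$ and $\mathcal F=\{[j]\subset I,\ K>j\}$. We claim that
\begin{equation}\label{filled}
\Q_{\ve'}(\mathcal F)\ge c .
\end{equation}
Let $\Sigma_j^+=\sum_{i\in[j]\setminus I}\theta_i\psi_+(\xi_i)$. By \eqref{semi}, \eqref{potter} and \eqref{level},
$$\E_\ve\{\tau\Sigma_j^+\}\le C\sum_{i\le j}(\tau\theta_i)^{-3}\le Cj^{-1/2}.$$
If $\phi(\xi_i)>2$ for some $i\le j$, then $\tau\Sigma^-\ge\sqrt j$, which has probability $o(1)$ by Lemma \ref{cond} $i)$. Hence the event
$$\mathcal E=\{D\le\ve,\ K>j,\ \Sigma_j^+\le1/\tau,\ \phi(\xi_i)\le2\text{ for all }i\le j\}$$
satisfies $\LL(\mathcal E)\ge V(\ve)/4$ for large $j$.

On $\mathcal E$ let $P=[j]\setminus I$ and $r=|P|$. There are at least $r+1$ active indices above $j$; let $P'$ consist of the first $r$ of them. Pair $P$ with $P'$ in increasing order. For each pair $(i,l)$, give coordinate $i$ the old value of $\xi_l$, and give coordinate $l$ an arbitrary value in $(0,1)$. Since $\theta_i\ge\theta_l$, and $\psi$ is non-negative at all the new values, this raises $D$ by at most $\Sigma_j^+$. The new configuration thus belongs to $\mathcal F\cap\{D\le\ve'\}$.

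The discarded value of $\xi_i$ lies in a set of $\mu_i$-measure at most $C/\alpha_i$. The new value of $\xi_l$ ranges over a set of $\mu_l$-measure $1/\alpha_l$. On the transferred active values, $\mu_i$ and $\mu_l$ are comparable. By Fubini's theorem, the part of $\mathcal E$ with given $P$ and $P'$ has measure at most
$$C^r\prod_{i\in P}\alpha_i^{-1}\prod_{l\in P'}\alpha_l\ \LL\{\mathcal F,\,D\le\ve'\}.$$
The sum of the coefficients over all $P,P'$ is at most $\sum_{r\ge0}(CA_j\sum_{i\le j}\alpha_i^{-1})^r/(r!)^2$, which is bounded by \eqref{goodj}. Since $V(\ve')\sim eV(\ve)$, claim \eqref{filled} follows.

\emph{Step 3: the event $K>j$.} Fix $\kappa\in(0,1/2]$ so small that the bound in Lemma \ref{cond} $iii)$ with $k=j$ tends to zero; this is possible by \eqref{goodj}. We apply that lemma at level $\ve'$, recalling that $\tau(\ve')\sim\tau$. Outside an event of probability $o(1)$, every configuration in $\mathcal F$ has an active $l>j$ with
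$$\theta_j\ge\theta_l>\kappa x_j .$$
By parts $iv)$ and $i)$, we may also assume that it satisfies $\tau x_j=(1+o(1))j/2$ and $\tau\Sigma^-=o(j)$. Such configurations exist by \eqref{filled}. For any of them, with $\Theta_j=\sum_{i>j}\theta_i$,
$$x_j=\ve'-\Theta_j+\sum_{i>j}\theta_i\psi(\xi_i)\ge\ve-\Theta_j+\frac{\kappa x_j}{2}-\Sigma^- .$$
We obtain the deterministic bounds
\begin{equation}\label{plus}
\tau(\ve-\Theta_j)\le\Bigl(1-\frac\kappa2+o(1)\Bigr)\frac j2,\qquad\tau\theta_j\ge(\kappa+o(1))\frac j2 .
\end{equation}
In particular the second inequality in \eqref{level} is strict for large $j$, and so $\Q_\ve\{K\le j\}=1/2$.

\emph{Step 4: the event $K\le j$.} We return to level $\ve$. Let $\Sigma^+=\sum_{i\notin I}\theta_i\psi_+(\xi_i)$. Multiplying \eqref{semi} by $\tau\theta_i$ and summing gives
$$\E_\ve\{\tau\Sigma^+;K\le j\}\le C(j+1)\,\E_\ve\Bigl\{\Delta;\ \min_{i\in I}\tau\theta_i\le4\Delta\Bigr\}.$$
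For fixed $H$ and large $j$, only indices above $j$ can satisfy $\tau\theta_i\le H$. By \eqref{act}, the probability that one of them is active is $O(A_j)$. As $\Delta$ is bounded in $L^2$, the last expectation tends to zero. Thus $\tau\Sigma^+=o(j)$ in probability on $\{K\le j\}$.

Let $k=\max\{i:\theta_i\ge\theta_j/2\}$ and $J=J_k$. On $\{K\le j\}$, the ordering of the weights gives
$$\sum_{i\in J}\theta_i\le1-\Theta_j-(j-|J|)\theta_j,\qquad\sum_{i\notin J}\theta_i\psi(\xi_i)\le(j-|J|)\frac{\theta_j}2+\Sigma^+ .$$
Since $x_k$ is $\ve-1$ plus the two left-hand sides,
$$0\le x_k\le\ve-\Theta_j-(j-|J|)\frac{\theta_j}{2}+\Sigma^+ .$$
By \eqref{plus}, the following therefore hold on an event of probability $1/2-o(1)$:
$$|J|=j-O(1),\qquad x_k=O(\theta_k),\qquad\frac{2\tau x_k}{|J|}\le1-\frac\kappa2+o(1).$$
This contradicts Lemma \ref{cond} $iv)$, and statement b) is proved.

\medskip
$c)$ Under \eqref{condA}, relation \eqref{G} holds with $\tau=t$. By \eqref{transfer} and \eqref{tilt}, formula \eqref{exact} is then equivalent to
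\begin{equation}\label{llt}
\sqrt{2\pi}\,\sigma f(t\ve)\to1 .
\end{equation}
If $\log\alpha_k=o(\sqrt k)$, then $B=o(\sqrt\nu)$ by \eqref{nB}, and \eqref{llt} follows from Lemma \ref{smooth}.

Otherwise $\log(1/\alpha_k)/(2\sqrt{a_k})\to r\in(0,\infty]$ along a subsequence. Let $q$ be as in Lemma \ref{one} with $\alpha=\alpha_k$. It is continuous in $s\ge2$, is $O(\alpha_k)$ at $s=2$, and tends to $1$ as $s\to\infty$. For each large $k$ in the subsequence we choose $s$ as follows. If $r<\infty$, take $q=1/2$; then $s/(2\sqrt{a_k})\to r$ by \eqref{odds}. If $r=\infty$, take $qs^2=a_k$; then $q\to0$ by \eqref{odds}.

Suppose first that $T-T_k$ is exactly a $Gamma(a_k,1)$ rv. By \eqref{two} and the uniform local limit theorem for the Gamma density,
\begin{align*}
\sigma^2&=a_k+q(1-q)s^2+o(a_k),\\
\sqrt{2\pi a_k}\,f(\E T)&=(1-q)e^{-q^2s^2/(2a_k)}+qe^{-(1-q)^2s^2/(2a_k)}+o(1).
\end{align*}
Thus $\sqrt{2\pi}\,\sigma f(\E T)$ tends to $\sqrt{1+r^2}\,e^{-r^2/2}<1$ if $r<\infty$, and to $\sqrt2$ if $r=\infty$. By Lemma \ref{lac}, we can choose weights as in \eqref{sparse} so that at $t=s/\theta_k$ the true value of $\sigma f(t\ve)$ differs from the value just computed by at most $1/k$. For these weights \eqref{llt} fails, which completes the proof. \QED

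\section{Appendix}

For a rv $Y$ with upper endpoint $1$, write $Y\in GMDA(w)$ if $\pk{Y>u+x/w(u)}\sim e^{-x}\pk{Y>u}$ as $u\uparrow1$, for all real $x$. The following lemma is a small extension of known results.

\begin{lem}\label{scal}
Let $S,Y$ be independent non-negative rvs with upper endpoint $1$. Suppose that $\pk{S>1-v}$ is regularly varying as $v\downarrow0$, with index $\beta\ge0$. Then $Y\in GMDA(w)$ if and only if $SY\in GMDA(w)$, and in that case
$$\pk{SY>u}\sim\Gamma(\beta+1)\pk{S>1-1/w(u)}\pk{Y>u},\qquad u\uparrow1 .$$
\end{lem}

\prooflem{scal} If $Y\in GMDA(w)$, the asymptotic relation is given by Theorem 3.1 in \cite{HPT}. Since $w(u+x/w(u))\sim w(u)$, it implies $SY\in GMDA(w)$. The converse was proved for Beta factors in Theorem 4.1 of \cite{HP}, and for $\pk{S>1-v}\sim Cv^\beta$ with $\beta>0$ in Theorem 4.2 of \cite{H}.

For general $S$, choose an independent $S'\in[0,1]$ with $\pk{S'>1-v}\sim v^{\beta+1}/\pk{S>1-v}$. This is possible because the right-hand side is regularly varying with index $1$. For independent factors with regularly varying tails of indices $\beta,\beta'$ at the endpoint $1$, we have (see \cite{HPT} or Theorem 4.2 in \cite{H})
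\begin{equation}\label{prod}
\pk{SS'>1-v}\sim\frac{\Gamma(\beta+1)\Gamma(\beta'+1)}{\Gamma(\beta+\beta'+1)}\pk{S>1-v}\pk{S'>1-v}.
\end{equation}
Hence $\pk{SS'>1-v}\sim Cv^{\beta+1}$. If $SY\in GMDA(w)$, then $S'SY\in GMDA(w)$ by the direct part. The known converse, applied to the factor $SS'$, gives $Y\in GMDA(w)$. \QED

\begin{thebibliography}{99}

\bibitem{BKR} A.A. Balkema, C. Kl\"uppelberg, and S.I. Resnick.
\newblock Densities with Gaussian tails.
\newblock {\em Proc. London Math. Soc.}, 66:568--588, 1993.

\bibitem{CE} K.L. Chung and P. Erd\H{o}s.
\newblock Probability limit theorems assuming only the first moment I.
\newblock {\em Mem. Amer. Math. Soc.}, 6, 1951.

\bibitem{DR88} R.A. Davis and S.I. Resnick.
\newblock Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution.
\newblock {\em Stochastic Process. Appl.}, 30:41--68, 1988.

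\bibitem{DR91} R.A. Davis and S.I. Resnick.
\newblock Extremes of moving averages of random variables with finite endpoint.
\newblock {\em Ann. Probab.}, 19:312--328, 1991.

\bibitem{DFH} K. D\c{e}bicki, J. Farkas, and E. Hashorva.
\newblock Random scaling of Gumbel risks.
\newblock arXiv:1312.7132.

\bibitem{Ferg} T.S. Ferguson.
\newblock A Bayesian analysis of some nonparametric problems.
\newblock {\em Ann. Statist.}, 1:209--230, 1973.

\bibitem{H} E. Hashorva.
\newblock Extremes of aggregated Dirichlet risks.
\newblock arXiv:1404.3304, 2014.

\bibitem{HP} E. Hashorva and A.G. Pakes.
\newblock Tail asymptotics under beta random scaling.
\newblock {\em J. Math. Anal. Appl.}, 372:496--514, 2010.

\bibitem{HPT} E. Hashorva, A.G. Pakes, and Q. Tang.
\newblock Asymptotics of random contractions.
\newblock {\em Insurance Math. Econom.}, 47:405--414, 2010.

\bibitem{Lif} M.A. Lifshits.
\newblock On the lower tail probabilities of some random series.
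\newblock {\em Ann. Probab.}, 25:424--442, 1997.

\bibitem{McD} D.R. McDonald.
\newblock On local limit theorem for integer-valued random variables.
\newblock {\em Theory Probab. Appl.}, 24:613--619, 1980.

\bibitem{Res} S.I. Resnick.
\newblock {\em Extreme Values, Regular Variation, and Point Processes}.
\newblock Springer-Verlag, New York, 1987.

\bibitem{Roo} H. Rootz\'en.
\newblock A ratio limit theorem for the tails of weighted sums.
\newblock {\em Ann. Probab.}, 15:728--747, 1987.

\bibitem{TVY} N. Tsilevich, A. Vershik, and M. Yor.
\newblock An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process.
\newblock {\em J. Funct. Anal.}, 185:274--296, 2001.

\end{thebibliography}
\end{document}
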